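# Embedded Conditional Independence Tests with Embedding Maps Learned in Sample: Validity and the Optimal Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedded conditional independence tests (eCITs) assess whether $X$ and $Y$ are independent given a text $Z$ by running a test on learned representations. The available validity theory is informative only if the embedding maps are learned independently of the test sample. We prove a finite-sample validity theorem for maps learned in sample. We take any test that is valid for $m$ i.i.d. embedded observations with an unrestricted covariate law, aggregate it over the subsamples of size $m$ of the $n$ observations, and subtract a penalty. If the learner uses $a$ nats of information about $Y$ and $b$ nats about $(X,Z)$, the standard penalty is $a+b$. We show that $b$ can be replaced by a quantity that, for $m=o(n)$, is about $(m-1)b/n$ when $b=o(n)$ and never exceeds about $(m-1)/2$. We determine its leading constant for all $b$ and show that no other test of the embedded sample improves the resulting threshold. In the worst case, learning from the covariates multiplies the required sample size by a factor of order $\min\{m,\sqrt b\}$. The proof rests on a new exponential inequality for U-statistics.

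## 1 Introduction

A conditional independence test (CIT) decides between $H_0:X\perp\!\!\!\perp Y\mid Z$ and its complement, subject to a bound on the type I error (T1E). For texts $X$ and $Z$, Simnacher et al. (2026) propose the embedded CIT (eCIT), which replaces both texts by representations and passes these to an existing CIT. Their main result, Theorem 5, transfers validity from the CIT to the eCIT when the representation of $Z$ is sufficient.

One setting in which this transfer is needed is an embedder that has already seen the test sample, for instance because the texts were part of its pre-training corpus. Sample splitting cannot undo such an overlap. Theorem 5 of Simnacher et al. (2026) formally allows it, but requires a CIT that is valid for non-product laws, and we observe in Section 2 that every such CIT has power at most its level. Their Corollary 7 requires only i.i.d. validity, but assumes independently learned maps. They name in-sample learning as an open direction. Thams and Lundborg (2026) subsequently quantify the bias of insufficient embeddings, again for maps fitted on separate data.

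Two general tools bear on this problem. The first is max-information (Dwork et al., 2015; Rogers et al., 2016), which divides the level by $e^b$ for a learner that uses $b$ nats. It treats information about the covariates like information about the response. The second is the finite de Finetti theorem (Diaconis and Freedman, 1980), whose sharp relative entropy form (Song et al., 2024; Gavalakis et al., 2024) compares a subsample with a mixture of i.i.d. samples. It takes no account of how little the learner may have learned. Berta et al. (2024) obtain entropy-dependent de Finetti bounds by conditioning on additional coordinates, and Blanc and Valiant (2025) combine a conditioning argument with subsampling to handle adaptive corruptions. To our knowledge, none of these results gives the optimal correction for a given amount of learning.

Our contributions are the following. First, we prove that an i.i.d.-valid CIT yields a valid eCIT for in-sample embedding maps, with an explicit penalty in place of the independence assumptions on the embedding parameters (Subsection 3.1). Second, we prove the underlying exponential inequality, which has the sharp de Finetti bound as one endpoint and is exact for kernels of order two (Subsection 3.2). Third, we show that the penalty has the optimal leading constant, and that its threshold cannot be improved by any test of the embedded sample (Subsection 3.3). Finally, we cover approximate and mean sufficiency (Subsection 3.4) and evaluate the bounds at a realistic corpus size (Section 4).

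## 2 Conditional (In)dependence under In-Sample Learning

Simnacher et al. (2026) require the CIT to have level $\alpha$ on the class $\mathcal P_0^\omega$ of all laws of the embedded sample under which the $X$- and $Y$-columns are independent given the $Z$-column. Every point mass belongs to this class. Such a CIT therefore rejects with probability at most $\alpha$ at every sample, and hence under every alternative.

Their sufficiency conditions also degenerate in sample, because they condition on the fitted parameter. If that parameter stores $Z_1,\dots,Z_n$, the conditions hold for every embedding map, including a constant one. We will instead treat sufficiency as a property of the fitted map.

Even then, validity for i.i.d. data does not carry over without a correction.

**Example 1.** Fix integers $K\ge n\ge2$ and $L\ge1$. Let the embedded observations be $(x,y,(u,w))$ with $x,y,w\in\{0,1\}$ and $u\in[0,1]$. Let $\mathcal M_K$ contain the laws under which $(x,u,w)$ is arbitrary and $y$ is drawn from a kernel $q(\cdot\mid u,w)$ that is a fair coin for all but at most $K$ values of $u$. Let $M_1$ be the alternative under which $(u,w)$ is uniform and $x=y$ is an independent fair coin. Consider the CIT $\psi_m$ that rejects on $m$ observations if $x_i=y_i$ for all $i$ and $u_1,\dots,u_m$ are distinct.

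Now let $Z=(C_1,\dots,C_L,B)$ be uniform on $\{1,\dots,K\}^L\times\{0,1\}$, and let $X=Y=B$, so that $H_0$ holds. The embedding parameter consists of an index $t$, distinct numbers $u_1,\dots,u_K$ and bits $\sigma_1,\dots,\sigma_K$. We leave $X$ unchanged and embed $Z$ as
$$(u_{C_t},\;B\oplus\sigma_{C_t}),$$
where $\oplus$ is addition modulo two. The learner draws the $u_j$ and $\sigma_j$ independently and uniformly. It takes for $t$ the first index at which the $n$ observed values of $C_t$ are distinct, and $t=1$ if there is none.

This learner is unsupervised, and each of its outputs determines $Y$ exactly. For $K=2n$, Lemma 8 below shows that $\psi_n$ has level at most $e^{-(n-1)/4}$ on $\mathcal M_K$. Yet the T1E of the corresponding eCIT tends to one as $L\to\infty$.

## 3 Embedded Conditional Independence Tests for In-Sample Learning

Let $S=(X_i,Y_i,Z_i)_{i=1}^n$ be an i.i.d. sample with values in standard Borel spaces. We call $D=(X,Z)$ the *design*, and write $D^n=(D_1,\dots,D_n)$. Under $H_0$, one observation has law $\mu(dx,dz)\,p(dy\mid z)$, and we fix a version of $p$. If $Z$ takes countably many values, as texts do, we restrict its range to its support.

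A parameter $\theta=(\beta,\gamma)$ in a measurable space $\Theta$ defines the embedded observation $(\omega_X(X,\beta),Y,\omega_Z(Z,\gamma))$ through jointly measurable maps. The *learner* draws $\hat\theta$ from a Markov kernel $\kappa(\cdot\mid S)$, and $S^\omega$ is the sample embedded with $\hat\theta$.

A *null model* $\mathcal M$ is a set of laws of one embedded observation. An *e-variable of order $m$* for $\mathcal M$ is a symmetric measurable function $\xi$ of $m$ embedded observations, with values in $[0,\infty)$, such that $\int\xi\,dM^{\otimes m}\le1$ for all $M\in\mathcal M$ (cf. Vovk and Wang, 2021). For a symmetric function $h$ of $m\le n$ arguments, write
$$A_n[h](v_1,\dots,v_n)=\binom nm^{-1}\sum_{|J|=m}h(v_J),$$
where $J$ runs over subsets of $\{1,\dots,n\}$. We use natural logarithms and $\log0=-\infty$.

With $(K)_k=K(K-1)\cdots(K-k+1)$, define for $0\le k\le K$
$$g_k(K)=\log\frac{K^k}{(K)_k},\qquad\text{so that}\qquad\frac{\binom k2}{K}\le g_k(K)\le\frac{\binom k2}{K-k+1}.\tag{1}$$
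Thus $e^{-g_k(K)}$ is the probability that $k$ uniform draws from $K$ cells are distinct.

### 3.1 Sufficient Embedding Maps and Learning Budgets

We first define sufficiency and the amount of information used by a learner. We then state the validity theorem for e-variables and specialize it to CITs.

**Definition 1 (Sufficiency).** A parameter $\theta$ is *$\mathcal M$-sufficient* if, for every law $\nu$ of the design, the law of the embedded observation under $\nu(dx,dz)\,p(dy\mid z)$ belongs to $\mathcal M$.

The main case is as follows. Let $\mathcal Q$ be a class of kernels for $Y$ given the embedded $Z$. Let $\mathcal M_{\mathcal Q}$ contain all laws obtained by combining an arbitrary embedded design law with some $q\in\mathcal Q$. Then $\theta$ is sufficient whenever
$$p(\cdot\mid z)=q(\cdot\mid\omega_Z(z,\gamma))\quad\text{for all }z\text{ and some }q\in\mathcal Q.$$
If $Z$ is a text and $\mathcal Q$ contains all kernels, this is $Y\perp\!\!\!\perp Z\mid\omega_Z(Z,\gamma)$. Smaller classes express the restrictions that a CIT needs in order to have power (Shah and Peters, 2020).

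**Definition 2 (Budget).** The learner has *budget* $(a,b)\in[0,\infty)\times[0,\infty]$ if there is a Markov kernel $\kappa_0$ and, when $b<\infty$, a probability measure $\pi$ such that
$$\kappa(\cdot\mid s)\le e^a\kappa_0(\cdot\mid d^n)\qquad\text{and}\qquad\kappa_0(\cdot\mid d^n)\le e^b\pi$$
for every sample $s$ with design $d^n$. For $b=\infty$, the second condition is omitted.

Independently learned parameters have budget $(0,0)$. Every learner that does not see the responses has budget $(0,\infty)$, whatever its size. A learner that uses the design to select one of $L$ externally trained maps has budget $(0,\log L)$. If it then uses all data to choose among $L'$ variants, it has budget $(\log L',\log L)$.

Put $N=n-2m+4$. If $2\le m\le n/4$ and $0<b\le g_N(n)$, let $K_b$ be the largest integer $K\ge n$ with $g_N(K)\ge b$. In all other cases let $K_b=n$. The *penalty* is
$$\Gamma=\Gamma_{n,m}(b)=\min\Big\{b,\ \frac nm\,g_m(K_b)\Big\}.\tag{2}$$

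**Theorem 3 (Validity of the eCIT in sample).** Let $H_0$ hold and let the learner have budget $(a,b)$. Let $\xi$ be an e-variable of order $m\le n$ for $\mathcal M$, and let $\Theta_0$ be a measurable set of $\mathcal M$-sufficient parameters. Then
$$E_n=\exp\Big\{\frac nm\,A_n[\log\xi](S^\omega)-a-\Gamma\Big\}\qquad\text{satisfies}\qquad\mathbb E\big[E_n\mathbf 1\{\hat\theta\in\Theta_0\}\big]\le1.$$
Hence, for an independent $U\sim\mathrm{Unif}[0,1]$ and $\alpha\in(0,1)$, the test $\varphi=\mathbf 1\{U\le\alpha E_n\}$ has T1E at most $\alpha+\mathbb P(\hat\theta\notin\Theta_0)$.

For $b=\infty$, the same holds for an arbitrary joint law of $D^n$, provided that given $D^n$ the $Y_i$ are independent with laws $p(\cdot\mid Z_i)$.

The proofs of all results are collected in Appendix A. The randomized threshold follows Ramdas and Manole (2023), and one may also reject only when $E_n\ge1/\alpha$.

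To describe the size of the penalty, define the increasing convex bijection
$$\Psi:[0,1]\to[0,1],\qquad\Psi(x)=\sum_{k\ge1}\frac{x^k}{k(k+1)},$$
which equals $1+(1-x)\log(1-x)/x$ on $(0,1)$.

**Proposition 4 (Size of the penalty).** If $m\le n/4$, then $\Gamma\le\frac23(m-1)\min\{1,8b/n\}$. If $m\ge2$ and $m/n\to0$, then uniformly in $b\in(0,\infty]$,
$$\Gamma=(1+o(1))\,\frac{m-1}2\,\Psi^{-1}\big(\min\{b/n,1\}\big).\tag{3}$$

In particular, $\Gamma\sim(m-1)b/n$ for $b=o(n)$. The max-information penalty $b$ is thus reduced by the factor $(m-1)/n$.

For a CIT $\psi$ on $m$ observations, let $\bar\psi$ be its rejection probability at a given sample, averaged over its randomization and over the orderings of the rows. Write
$$\mathrm{kl}(\tau,\alpha_0)=\tau\log\frac{\tau}{\alpha_0}+(1-\tau)\log\frac{1-\tau}{1-\alpha_0},\qquad 0\log0=0.$$

**Corollary 5 (An i.i.d.-valid CIT yields a valid eCIT).** In the setting of Theorem 3, let $\psi$ have level $\alpha_0\in(0,1)$ under $M^{\otimes m}$ for all $M\in\mathcal M$, and let $R_n=A_n[\bar\psi](S^\omega)$. For $\tau\in(\alpha_0,1]$,
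$$\mathbb P(R_n\ge\tau,\ \hat\theta\in\Theta_0)\le\exp\Big\{a+\Gamma-\frac nm\,\mathrm{kl}(\tau,\alpha_0)\Big\}.\tag{4}$$
In particular, let $\alpha_0=0.05$ and
$$n\ge4m\Big(1+\log\frac1\alpha+a+\min\{m,\sqrt b\}\Big).\tag{5}$$
Then rejecting when $R_n\ge1/2$ has T1E at most $\alpha+\mathbb P(\hat\theta\notin\Theta_0)$. Under every law of $S^\omega$, its type II error is at most twice that of $\psi$ on a random subsample of size $m$.

**Remark 6 (Special cases).** For independently learned maps, take $m=n$, $a=b=0$ and $\xi=\bar\psi/\alpha$. Then $\varphi$ has the same rejection probability as $\psi(S^\omega)$. For texts, Theorem 3 therefore contains Corollary 7 of Simnacher et al. (2026) under sufficiency for $Y$. Sufficiency for the representation of $X$ is covered by taking $(Y,Z)$ as the design and $X$ as the response, which leaves the proof unchanged. If $\xi$ has mean at most one conditionally on every design, Steps 1 and 2 of the proof show that $\Gamma$ can be omitted.

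### 3.2 A Birthday Inequality for U-Statistics

After the responses are integrated out, $\xi$ becomes a function of the design with mean at most one under *every* i.i.d. law. The next result shows that the subsample averages of its logarithm have much lighter upper tails than this property would give for a single law.

**Theorem 7 (Birthday inequality).** Let $m\ge2$, $N=n-2m+4\ge2$, and let $K\ge n$ be an integer. There is a constant $\Lambda=\Lambda(n,m,K)\ge\binom N2/\binom m2$ with the following property. Let $\Omega$ be a measurable space and let $f:\Omega^m\to[0,\infty]$ be symmetric and measurable with
$$\int f\,d\nu^{\otimes m}\le1\quad\text{for every probability measure }\nu.\tag{6}$$
Then, for every probability measure $\mu$,
$$\int\exp\big\{\Lambda\,\big(A_n[\log f]-g_m(K)\big)\big\}\,d\mu^{\otimes n}\le e^{-g_N(K)}.\tag{7}$$
In particular, $\mu^{\otimes n}\big(A_n[\log f]\ge g_m(K)\big)\le(K)_N/K^N$.

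Let $\mu$ be uniform on $K$ points and let $f$ be $e^{g_m(K)}$ times the indicator that its arguments are distinct. Then the last probability equals $(K)_n/K^n$. The tail bound is thus attained for $m=2$, and its exponent is asymptotically attained for $m=o(n)$.

The value $K=n$ corresponds to the de Finetti bound $g_m(n)$ of Song et al. (2024) and Gavalakis et al. (2024). For $m=2$, let $f$ be $K/(K-1)$ times the adjacency function of a graph without cliques of size $K+1$. Then (6) holds by Motzkin and Straus (1965), and we recover the density form of the clique bound of Zykov (1949).

The proof conditions on additional coordinates, as do Berta et al. (2024). It then applies (6) to a mixture of the revealed points and the conditional law of a further point. This step is related to the mixture arguments in the entropic proof of Turán's theorem by Chao and Yu (2024).

### 3.3 Optimality of the Penalty

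We return to Example 1, whose learner selects a perfect hash function for the sample (cf. Fredman and Komlós, 1984).

**Lemma 8.** In Example 1, the following hold.

(i) For $2\le m\le K/2+1$, the function $\xi_m=e^{g_m(K)}\psi_m$ is an e-variable for $\mathcal M_K$. Moreover, $\psi_m=1$ almost surely under $M_1^{\otimes m}$.

(ii) The learner has budget $(0,\log L)$, all its outputs are $\mathcal M_K$-sufficient, and
$$\mathbb P^{S^\omega}\ge(1-\varepsilon)\,M_1^{\otimes n},\qquad\varepsilon=\exp\big\{-Le^{-g_n(K)}\big\}.$$

Call a test based on $S^\omega$ *$(K,b)$-valid* if it has T1E at most $\alpha$ for all null laws, embedding maps and learners with budget $(0,b)$ whose outputs are $\mathcal M_K$-sufficient. The tests of Theorem 3 for $\mathcal M_K$ are $(K,b)$-valid.

**Theorem 9 (Optimality).** Fix $\alpha,\eta\in(0,1)$.

(i) Let $m/n\to0$ and $\Gamma\to\infty$. If $\Gamma$ is replaced by $(1-\eta)\Gamma$, Theorem 3 fails for large $n$. The T1E can then be at least $1-1/e$, although $a=0$ and $\hat\theta$ is always sufficient.

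(ii) Let $K\ge n$ and $n^2/K\to\infty$. If $b\ge(1+\eta)g_n(K)$, every $(K,b)$-valid test has power at most $\alpha+o(1)$ against $M_1^{\otimes n}$. If $b\le(1-\eta)g_n(K)$, the test of Theorem 3 with $\xi_m$ and $m=\lceil\sqrt K\rceil+1$ has power one for large $n$.

(iii) Let $m\ge12$, $b\ge2$ and $K=\lfloor\binom m2/3\rfloor$. Then $\psi_m$ has level $0.05$ on $\mathcal M_K$ and power one against $M_1$. Yet if $2\le n\le m\min\{m,\sqrt b\}/7$, every $(K,b)$-valid test has power at most $1.6\,\alpha$ against $M_1^{\otimes n}$.

Part (i) shows that the function $\Psi^{-1}$ in (3) cannot be lowered. Part (ii) shows that the conversion reaches the threshold at which all tests fail. Part (iii) shows that the term $m\min\{m,\sqrt b\}$ in (5) has the right order.

**Remark 10 (Information about the responses).** The coefficient of $a$ cannot be reduced either. Let $Y$ and the coordinates of $Z=(B,C_1,\dots,C_L)$ be independent fair bits, with $X=B$ and $L=2^n$. Embed $Z$ as $C_t$, and let $\mathcal Q$ contain only the fair coin, so that every $t$ is sufficient. The learner picks the first $t$ for which $C_t=X\oplus Y$ in all rows, and $t=1$ if there is none. Its budget is $(n\log2,0)$, and it finds such a $t$ with probability at least $1-1/e$. On this event, the e-variable $\xi=2^m\mathbf 1\{C_t=X\oplus Y\text{ in all }m\text{ rows}\}$ gives $\frac nmA_n[\log\xi]=a$.

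### 3.4 Approximate and Mean Sufficiency

A learned map is rarely exactly sufficient. The comparison argument of Berrett et al. (2020) combines with Theorem 3 as follows.

**Corollary 11 (Approximate sufficiency).** Let $H_0$ hold, let the learner have budget $(0,b)$, and let $\xi$ be an e-variable for $\mathcal M_{\mathcal Q}$. For any jointly measurable family $q_\theta\in\mathcal Q$, the T1E of $\varphi$ is at most $\alpha+\sqrt{\Delta/2}$, where
$$\Delta=\mathbb E\sum_{i=1}^n\mathrm{KL}\big(p(\cdot\mid Z_i)\,\big\|\,q_{\hat\theta}(\cdot\mid\omega_Z(Z_i,\hat\gamma))\big).$$

Definition 1 also covers conditional mean independence. Let $Y$ be vector-valued with $\sup_z\int\|y\|\,p(dy\mid z)<\infty$. Let $\mathcal M$ contain the laws under which $Y$ is integrable and its conditional mean given the embedded design depends only on the embedded $Z$. By the tower property, $\theta$ is $\mathcal M$-sufficient as soon as $\int y\,p(dy\mid z)$ is a measurable function of $\omega_Z(z,\gamma)$.

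## 4 Application

We evaluate the bounds at $n=179{,}925$, the number of speeches in the faction analysis of Simnacher et al. (2026). This is a calculation and not a reanalysis of their data. Take $a=0$, $\alpha_0=0.05$, $\tau=1/2$ and sufficient maps, and note that $\mathrm{kl}(1/2,0.05)\approx0.830$.

For an unrestricted learner of the design and $m=500$, (1) gives $\Gamma\le251$, and the T1E bound (4) is below $e^{-47}$. For $b=10^4$ and $m=1500$, we have $K_b\ge1{,}565{,}184$ and $\Gamma\le87$, and the bound is below $e^{-12}$. With the max-information penalty $b$ in place of $\Gamma$, level $0.05$ would require $m\le14$.

The average $R_n$ need not be computed exactly. One can run $\psi$ on $\ell$ independent, randomly ordered subsamples and reject if the rejection frequency is at least $\tau+s$. By the inequality of Hoeffding (1963), this adds at most $e^{-2\ell s^2}$ to (4).

## 5 Conclusion

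We extended the validity theorem for eCITs to embedding maps learned in sample, requiring of the CIT only validity for i.i.d. data. Information about the responses has to be paid for in full. Information about the design costs only the penalty $\Gamma$, whose leading constant is optimal for $m=o(n)$.

The results have three limitations. First, sufficiency, exact or approximate, remains an assumption. Second, the null model has to leave the design law unrestricted. The known guarantees for the projected covariance measure (Lundborg et al., 2024) restrict that law, so they do not by themselves allow Theorem 3 to be applied to it. Third, the lower bounds concern tests of the embedded sample. If the embedder can be retrained on a separate split, splitting avoids the penalty.

We do not know whether $N$ can be replaced by $n$ in Theorem 7 when $m>2$.

## Appendix A. Proofs

We use the following inequality of Finner (1992). Let $V_1,\dots,V_n$ be independent, let $F_J\ge0$ be functions of $V_J$, and let $c_J>0$ satisfy $\sum_{J\ni i}c_J=1$ for every $i$. Then $\mathbb E\prod_JF_J^{c_J}\le\prod_J(\mathbb EF_J)^{c_J}$. Applied to all sets of size $m$ with $c_J=1/\binom{n-1}{m-1}$, it gives
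$$\mathbb E\exp\Big\{\frac nm\binom nm^{-1}\sum_{|J|=m}\log F_J\Big\}\le\exp\Big\{\frac nm\binom nm^{-1}\sum_{|J|=m}\log\mathbb EF_J\Big\}.\tag{8}$$

Next, let $f$ satisfy (6). Apply (6) to the empirical measure of arbitrary points $v_1,\dots,v_n$, and keep only the terms with distinct indices. This gives
$$A_n[f](v_1,\dots,v_n)\le e^{g_m(n)}.\tag{9}$$
The case $n=m$ shows that $f$ is bounded.

### Proof of Theorem 7

*Step 1: weights.* Draw $m$ balls without replacement from $\{1,\dots,K\}$, and let $k_r$ count those with label greater than $r$. For $0\le r\le N-2$, put
$$w_{r,j}=\mathbb E(k_r-j)_+,\qquad w_r=\sum_{j=1}^{m-1}w_{r,j}=\mathbb E\binom{k_r}2=\binom m2\frac{(K-r)_2}{(K)_2}.$$
Since $r\le N-2\le n-m$, we have $K-r\ge m$ and $w_r>0$. Since $k_r$ is nonincreasing in $r$, so is $w_{r,j}$. Define
$$\lambda_r=\frac{N-1-r}{w_r},\qquad\Lambda=\sum_{r=0}^{N-2}\lambda_r\ \ge\ \binom N2\Big/\binom m2 .$$
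We claim that for $1\le i\le n-1$,
$$\sum_{r+j=i}\lambda_rw_{r,j}\le n-i,\tag{10}$$
where the sum runs over $0\le r\le N-2$ and $1\le j\le m-1$.

Assume that the sum is not empty, and let $r_0=\max\{0,i-m+1\}$. For a term $(r,j)$, put $t=r-r_0$, $y=N-1-r$ and $s=K-r$. Then $0\le t\le m-1-j$ and
$$s-1-y=K-N\ge2m-4\ge m-2\ge t.$$
Therefore
$$\lambda_rw_{r_0}=y\Big(1+\frac ts\Big)\Big(1+\frac t{s-1}\Big)\le y\Big(1+\frac ty\Big)\Big(1+\frac t{y+t}\Big)=y+2t\le n-i+1-j\le n-i.$$
It follows that $\lambda_rw_{r,j}\le\lambda_rw_{r_0,j}\le(n-i)\,w_{r_0,j}/w_{r_0}$. Summing over $j$ proves (10).

*Step 2: tilting.* Let $C=\int\exp\{\Lambda A_n[\log f]\}\,d\mu^{\otimes n}$. It is finite by (9), and we may assume $C>0$. Let $(V_1,\dots,V_n)$ have the bounded symmetric density
$$t_n=C^{-1}\exp\{\Lambda A_n[\log f]\}$$
with respect to $\mu^{\otimes n}$. Let $t_j$ be the density of $V^j=(V_1,\dots,V_j)$, with $t_0=1$. Put
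$$H_j=\mathbb E\log t_j(V^j),\qquad\bar h=\mathbb E\log f(V^m).$$
Each $H_j$ is finite and nonnegative, since $t_j$ is a bounded density. Since $\log f$ is bounded above, exchangeability shows that $\bar h$ is finite and
$$\log C=\Lambda\bar h-H_n.\tag{11}$$
For $1\le j\le n-1$, let $\delta_j=H_{j+1}-2H_j+H_{j-1}$. This is the conditional mutual information of $V_j$ and $V_{j+1}$ given $V^{j-1}$, so $\delta_j\ge0$. Telescoping gives, for $r+k\le n$ and $r<n$,
$$H_{r+k}-H_r-k(H_{r+1}-H_r)=\sum_{j=1}^{k-1}(k-j)\,\delta_{r+j}.\tag{12}$$
Taking $r=0$ and $k=n$ yields $H_n\ge\sum_{i=1}^{n-1}(n-i)\delta_i$.

For comparison, define the increasing sequence $\delta_i^*=\log\frac{K-i+1}{K-i}$ for $1\le i\le K-1$. It satisfies
$$g_k(K-r)=\sum_{j=1}^{k-1}(k-j)\,\delta^*_{r+j}.\tag{13}$$

*Step 3: a random probability measure.* Fix $0\le r\le N-2$. Let $\nu_r$ be the conditional law of $V_{r+1}$ given $V^r$, with density $t_{r+1}(V^r,\cdot)/t_r(V^r)$. Writing $\epsilon_v$ for the point mass at $v$, we apply (6) to
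$$\nu=\frac1K\sum_{i=1}^r\epsilon_{V_i}+\frac{K-r}K\,\nu_r .$$
Expand $\nu^{\otimes m}$, drop the terms in which an index $i$ is repeated, and take expectations. Since $f$ is symmetric, $V^r$ is exchangeable and $\nu_r$ is symmetric in $V^r$, we obtain
$$1\ge\sum_{k=(m-r)_+}^m\binom mk\frac{(r)_{m-k}(K-r)^k}{K^m}\,F_k,\qquad F_k=\mathbb E\int f(V^{m-k},v)\,\nu_r^{\otimes k}(dv).\tag{14}$$
Here $r+k\le n$. Restrict the integral defining $F_k$ to $\{t_{r+k}>0\}$, change measure, and apply Jensen's inequality and (12). This gives
$$
\begin{aligned}
F_k&\ge\mathbb E\bigg[f(V^{m-k},V_{r+1},\dots,V_{r+k})\,\frac{t_r(V^r)^{1-k}\prod_{j=1}^kt_{r+1}(V^r,V_{r+j})}{t_{r+k}(V^{r+k})}\bigg]\\
&\ge\exp\Big\{\bar h-\sum_{j=1}^{k-1}(k-j)\,\delta_{r+j}\Big\}.
\end{aligned}
$$
Since $\mathbb P(k_r=k)=\binom mk(r)_{m-k}(K-r)_k/(K)_m$, the coefficient of $F_k$ in (14) equals
$$\mathbb P(k_r=k)\exp\{g_k(K-r)-g_m(K)\}.$$
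By (13), therefore,
$$1\ge\mathbb E\exp\Big\{\bar h-g_m(K)-\sum_{j=1}^{m-1}(k_r-j)_+\,(\delta_{r+j}-\delta^*_{r+j})\Big\},$$
where the expectation is over $k_r$. Jensen's inequality and $\delta^*_{r+j}\ge\delta^*_{r+1}$ now yield
$$\bar h-g_m(K)\le\sum_{j=1}^{m-1}w_{r,j}\,\delta_{r+j}-w_r\,\delta^*_{r+1}.\tag{15}$$

*Step 4: summation.* Multiply (15) by $\lambda_r$ and sum over $r$. By (10), $\delta_i\ge0$ and (13),
$$\Lambda\big(\bar h-g_m(K)\big)\le\sum_{i=1}^{n-1}(n-i)\delta_i-\sum_{j=1}^{N-1}(N-j)\delta_j^*\le H_n-g_N(K).$$
Together with (11), this is (7). The tail bound follows from Markov's inequality. ∎

### Proof of Theorem 3

*Step 1: removing the responses from the learner.* Since $\kappa\le e^a\kappa_0$, it suffices to show
$$\mathbb E\Big[\mathbf 1\{\hat\theta\in\Theta_0\}\exp\Big\{\frac nmA_n[\log\xi](S^\omega)\Big\}\Big]\le e^\Gamma\tag{16}$$
when $\hat\theta$ is drawn from $\kappa_0(\cdot\mid D^n)$. Given $(D^n,\hat\theta)$, the $Y_i$ are then independent with laws $p(\cdot\mid Z_i)$.

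*Step 2: integrating out the responses.* Let $f_\theta(d_1,\dots,d_m)$ be the mean of $\xi$ when the design is fixed at $d_1,\dots,d_m$, the responses are drawn independently from $p$, and the rows are embedded with $\theta$. This function is jointly measurable and symmetric in the $d_i$. For $\theta\in\Theta_0$, Definition 1 shows that $f_\theta$ satisfies (6). By (8), applied conditionally on $(D^n,\hat\theta)$, the left side of (16) is at most
$$I=\mathbb E\Big[\mathbf 1\{\hat\theta\in\Theta_0\}\exp\Big\{\frac nmA_n[\log f_{\hat\theta}](D^n)\Big\}\Big].$$

*Step 3: integrating out the design.* We bound $I$ in three ways.

First, if $b<\infty$, the law of $(D^n,\hat\theta)$ is at most $e^b\,\mu^{\otimes n}\otimes\pi$. For each $\theta\in\Theta_0$, (8) and (6) bound the integral over $\mu^{\otimes n}$ by one. Hence $I\le e^b$.

Second, Jensen's inequality and (9) give $A_n[\log f_\theta]\le g_m(n)$ at every design. Hence $I\le\exp\{\frac nmg_m(n)\}$, whatever the law of $D^n$.

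Third, let $2\le m\le n/4$ and $0<b\le g_N(n)$, and put $K=K_b$. Then $N-1\ge n/2$, so the constant of Theorem 7 satisfies $\Lambda\ge n^2/(4m^2)\ge n/m$. Let
$$G=\mathbf 1\{\hat\theta\in\Theta_0\}\exp\big\{\Lambda\big(A_n[\log f_{\hat\theta}](D^n)-g_m(K)\big)\big\}.$$
The domination by $e^b\mu^{\otimes n}\otimes\pi$ and (7) give $\mathbb EG\le e^{b-g_N(K)}\le1$. With $\rho=n/(m\Lambda)\le1$, Jensen's inequality gives
$$I=e^{\frac nmg_m(K)}\,\mathbb E[G^\rho]\le e^{\frac nmg_m(K)}.$$

The three bounds prove (16). For $b=\infty$ only the second is used, which gives the last claim of the theorem. Finally,
$$\mathbb P(\varphi=1,\ \hat\theta\in\Theta_0)\le\alpha\,\mathbb E\big[E_n\mathbf 1\{\hat\theta\in\Theta_0\}\big]\le\alpha.\qquad∎$$

### Proof of Proposition 4

*Step 1: the explicit bound.* If $m=1$ or $b=0$, then $\Gamma=0$. Otherwise, (1) gives
$$\Gamma\le\frac{(m-1)\,n}{2(K_b-m+1)}\le\frac23(m-1).$$
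Let $b\le n/8$ and $K=\lfloor\binom N2/b\rfloor$. Since $\binom N2\ge n^2/8$, we have $K\ge n$ and $K+1>n^2/(8b)$. By (1), $g_N(K)\ge b$, so $K_b\ge K$. Thus $K_b-m+1\ge\frac34(K+1)>3n^2/(32b)$, and $\Gamma\le\frac{16}3(m-1)b/n$.

*Step 2: the asymptotic form.* Comparing $g_j(K)=-\sum_{i<j}\log(1-i/K)$ with an integral gives
$$(j-1)\,\Psi\Big(\frac{j-1}K\Big)\le g_j(K)\le j\,\Psi\Big(\frac jK\Big).\tag{17}$$
The function $\Psi(x)/x$ extends continuously to $[0,1]$, with values in $[\frac12,1]$. Hence, for $j\le n$ with $j/n\to1$,
$$g_j(K)=(1+o(1))\,n\,\Psi(n/K)\quad\text{uniformly in }K\ge n,\tag{18}$$
and replacing $K$ by $K+1$ changes the right side only by a factor $1+o(1)$.

If $b\le g_N(n)$, then $g_N(K_b+1)<b\le g_N(K_b)$. Otherwise $K_b=n$ and $b\ge(1-o(1))n$. In both cases, $\Psi(n/K_b)=(1+o(1))\min\{b/n,1\}$. Convexity and $\Psi(0)=0$ imply that a relative error in $\Psi(x)$ causes at most the same relative error in $x$. Therefore
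$$n/K_b=(1+o(1))\,\Psi^{-1}(\min\{b/n,1\}).$$
By (1), $\frac nmg_m(K_b)=(1+o(1))(m-1)n/(2K_b)$. This is $o(b)$ by Step 1, so it is the minimum in (2). ∎

### Proof of Corollary 5

Let
$$\xi=\frac\tau{\alpha_0}\,\bar\psi+\frac{1-\tau}{1-\alpha_0}\,(1-\bar\psi).$$
Its mean is increasing in the mean of $\bar\psi$ and equals one when the latter is $\alpha_0$. Hence $\xi$ is an e-variable. By concavity of the logarithm, $A_n[\log\xi]\ge\mathrm{kl}(\tau,\alpha_0)$ on $\{R_n\ge\tau\}$. Theorem 3 and Markov's inequality give (4).

Under (5), we have $m\le n/4$, and either $n\ge4m^2$ or $n\ge4m\sqrt b$. In both cases, Proposition 4 gives $\Gamma\le n/(3m)$. Also $a+\log(1/\alpha)\le n/(4m)$ and $\mathrm{kl}(1/2,0.05)>\frac13+\frac14$. Thus the right side of (4) is at most $\alpha$.

Finally, $\mathbb P(R_n<1/2)\le2\,\mathbb E(1-R_n)$, and $\mathbb E(1-R_n)$ is the type II error of $\psi$ on a random subsample. ∎

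### Proof of Lemma 8

*Step 1: the e-variable.* Fix $M\in\mathcal M_K$, and let $\rho$ be the probability that $u$ is not one of the exceptional values. Given the design, each non-exceptional row has $x=y$ independently with probability $1/2$. By Maclaurin's inequality, $j$ i.i.d. draws from at most $K$ values are distinct with probability at most $e^{-g_j(K)}$. Hence
$$M^{\otimes m}(\psi_m=1)\le\sum_{k=0}^m\binom mk(\rho/2)^k(1-\rho)^{m-k}e^{-g_{m-k}(K)}.$$
Since $m-1\le K/2$, we have $g_m(K)-g_{m-k}(K)\le k\log2$. The sum is therefore at most $e^{-g_m(K)}$. The claim for $M_1$ is immediate.

*Step 2: the learner.* Only $t$ depends on the data, and it is a function of the design with $L$ possible values. This gives the budget, with $\pi$ uniform. Each output is sufficient, with the kernel that returns $w\oplus\sigma_j$ at $(u_j,w)$ and a fair coin elsewhere.

The probability that no index $t$ has $n$ distinct values is $(1-e^{-g_n(K)})^L\le\varepsilon$. Condition on values of all the $C$'s for which such an index exists. The $n$ selected pairs $(u_j,\sigma_j)$ are then i.i.d. uniform and independent of the fair bits $B_1,\dots,B_n$. Hence $S^\omega$ has conditional law $M_1^{\otimes n}$. ∎

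### Proof of Theorem 9

For finite $b$, use Example 1 with $L=\lfloor e^b\rfloor\ge e^b/2$. For $b=\infty$, take $L$ arbitrarily large. By Lemma 8, every $(K,b)$-valid test has power at most $\alpha/(1-\varepsilon)$ against $M_1^{\otimes n}$. Moreover, $\varepsilon\le1/e$ whenever $g_n(K)\le b-1$.

*Step 1: part (i).* Since $\Gamma\le b$, we have $b\to\infty$. Let $K$ be the smallest integer with $K\ge n$ and $g_n(K)\le b-1$. The argument following (18) gives $n/K=(1+o(1))\Psi^{-1}(\min\{b/n,1\})$. By (1) and (3), $\frac nmg_m(K)=(1+o(1))\Gamma$.

Use $\xi_m$, which is an e-variable for large $n$. With probability at least $1-1/e$, we have $A_n[\log\xi_m](S^\omega)=g_m(K)$. On this event, the statistic with penalty $(1-\eta)\Gamma$ equals $\exp\{(\eta-o(1))\Gamma\}$, which eventually exceeds $1/\alpha$.

*Step 2: part (ii).* By (1), $g_n(K)\to\infty$. If $b\ge(1+\eta)g_n(K)$, then $\varepsilon\to0$, which proves the first claim.

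Let $b\le(1-\eta)g_n(K)$ and $x=n/K$. By (17), $b/n\le(1-\eta)\Psi(x)$. The function $x\mapsto\Psi^{-1}((1-\eta)\Psi(x))/x$ is continuous and smaller than one on $(0,1]$, and tends to $1-\eta$ at zero. It is therefore at most $1-\eta'$ for some $\eta'>0$ depending only on $\eta$.

The chosen $m$ satisfies $m/n\to0$ and, eventually, $m\le K/2+1$. By (1) and (3), almost surely under $M_1^{\otimes n}$,
$$\log E_n=\frac nmg_m(K)-\Gamma\ge(\eta'-o(1))\,\frac{(m-1)n}{2K}\ge(\eta'-o(1))\,\frac n{2\sqrt K}\to\infty.$$

*Step 3: part (iii).* For $m\ge12$, we have $K\ge2m-2$ and $K\ge m^2/7$. By (1), $g_m(K)\ge3>\log20$, so Lemma 8 gives the level and power of $\psi_m$. The bound on $n$ implies $n\le K$ and $n^2/K\le b/7\le b-1$. By (17) and $\Psi(x)\le x$, we have $g_n(K)\le n^2/K\le b-1$. The power is thus at most $\alpha/(1-1/e)\le1.6\,\alpha$. ∎

### Proof of Corollary 11

Given $(D^n,\hat\theta)$, draw independent responses $Y_i'\sim q_{\hat\theta}(\cdot\mid\omega_Z(Z_i,\hat\gamma))$. Steps 2 and 3 of the proof of Theorem 3 apply with $\Theta_0=\Theta$ and with $p$ replaced, for each $\theta$, by $q_\theta(\cdot\mid\omega_Z(\cdot,\gamma))$. The test computed from the $Y_i'$ therefore rejects with probability at most $\alpha$.

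Since $a=0$, the actual responses are independent given $(D^n,\hat\theta)$, with laws $p(\cdot\mid Z_i)$. By the chain rule, the relative entropy between the two joint laws is $\Delta$. Pinsker's inequality completes the proof. ∎
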